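# A Short Proof of Stability for Learning Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Arora and Sethares that the Frobenius norm is a Lyapunov function for the matrix exponentiated updates used to learn rotations. Each update turns the estimate in a single plane. Along this turn, the squared distance to the true rotation is a constant minus a nonnegative multiple of one cosine, and stability reduces to the inequality $\sin\theta\le\theta$. The proof covers all initial rotations, all unit inputs and all step sizes $0\le\eta\le1$, where the original proof assumes $\eta\le1/2$. This range of step sizes is shown to be the largest possible.

## 1 Introduction

In online learning of rotations, an unknown rotation of $\mathbb{R}^n$ is estimated from input-output pairs that arrive one at a time. The problem was posed by Smith and Warmuth [8], and its worst-case regret was determined by Hazan, Kale and Warmuth [5]. Arora [1] introduced multiplicative gradient updates that keep the estimate in the rotation group. Arora and Sethares [2, Theorem 4.1] then showed that, on noiseless data, these updates never increase the Frobenius distance to the true rotation.

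The proof in [2], the only earlier one known to us, has four stages. It finds the eigenvalues of the exponent from a formula for sums of two rank-one matrices. It expands the exponential by a generalized Rodrigues formula. It evaluates the traces arising from the linear and quadratic terms. Finally, it determines the sign of
$$-z+z\cos\left(2\eta\sqrt{1-z^2}\right)+\sqrt{1-z^2}\,\sin\left(2\eta\sqrt{1-z^2}\right)$$
by a substitution and a monotonicity argument. Here $\eta$ is the step size and $z$ is the inner product of the predicted and observed outputs. The last stage is carried out for $\eta\le1/2$ and $z\ge0$.

The proof given here avoids these computations. The idea is to continue the turn made by the update until the current observation is fitted exactly, and to measure the error from that point. There the error matrix fixes the input vector, so its $2\times2$ block in the plane of the turn is diagonal, and the distance to the true rotation can be read off.

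The tools are standard. Exponentials of elementary skew-symmetric matrices are Givens rotations, as used for optimization in [7], and restricting an objective to one rotation angle is the device behind Jacobi-type methods [4]. Balzano and Wright [3] analyse a related subspace algorithm in a basis adapted to the current sample, and obtain an exact expression for the progress in one step. Comparing a step with the one that fits the data exactly is familiar from relaxed projection methods [6]. No result of these works is needed below.

## 2 Online Algorithm

Let $n\ge2$, since $\mathbf{SO}(1)$ has only one element, and let $\mathbf{R}_*\in\mathbf{SO}(n)$ be the unknown rotation. At time $t$ the learner holds an estimate $\hat{\mathbf{R}}_t$, receives a unit vector $\mathbf{x}_t$ together with $\mathbf{y}_t=\mathbf{R}_*\mathbf{x}_t$, and incurs the loss $L_t(\hat{\mathbf{R}}_t)=\|\hat{\mathbf{R}}_t\mathbf{x}_t-\mathbf{y}_t\|^2$. Starting from any $\hat{\mathbf{R}}_0\in\mathbf{SO}(n)$, the algorithm of [1, 2] sets
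$$\hat{\mathbf{R}}_{t+1}=\hat{\mathbf{R}}_t\,\mathbf{exp}\left(-2\eta\ \mathbf{skew}\left(\hat{\mathbf{R}}_t^T(\hat{\mathbf{R}}_t\mathbf{x}_t-\mathbf{y}_t)\mathbf{x}_t^T\right)\right),\tag{1}$$
where $\mathbf{skew}(\mathbf{A})=\mathbf{A}-\mathbf{A}^T$.

## 3 Geometry of updates

Fix $t$ and write $\mathbf{x}=\mathbf{x}_t$, $\mathbf{y}=\mathbf{y}_t$. Decompose the unit vector $\hat{\mathbf{R}}_t^T\mathbf{y}$ as
$$\hat{\mathbf{R}}_t^T\mathbf{y}=\cos\theta\ \mathbf{x}+\sin\theta\ \mathbf{w},\tag{2}$$
where $0\le\theta\le\pi$ and $\mathbf{w}$ is a unit vector orthogonal to $\mathbf{x}$. If $\sin\theta=0$, any such $\mathbf{w}$ will do. In an orthonormal basis beginning with $\mathbf{x},\mathbf{w}$, the matrix $\mathbf{J}=\mathbf{w}\mathbf{x}^T-\mathbf{x}\mathbf{w}^T$ and the plane rotations $\mathbf{G}(\phi)=\mathbf{exp}(\phi\mathbf{J})$ that it generates are
$$\mathbf{J}=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\oplus\mathbf{0}_{n-2},\qquad \mathbf{G}(\phi)=\begin{pmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{pmatrix}\oplus\mathbf{I}_{n-2}.$$

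**Lemma 3.1.** *The update in eqn.* (1) *is* $\hat{\mathbf{R}}_{t+1}=\hat{\mathbf{R}}_t\mathbf{G}(\lambda)$, *where* $\lambda=2\eta\sin\theta$. *In particular,* $\hat{\mathbf{R}}_{t+1}$ *is again a rotation.*

*Proof.* Since $\mathbf{skew}(\mathbf{x}\mathbf{x}^T)=\mathbf{0}$, eqn. (2) shows that the exponent in (1) is
$$2\eta\ \mathbf{skew}\left((\hat{\mathbf{R}}_t^T\mathbf{y}-\mathbf{x})\mathbf{x}^T\right)=2\eta\sin\theta\ \mathbf{skew}(\mathbf{w}\mathbf{x}^T)=\lambda\mathbf{J}.\qquad\square$$

## 4 Stability of updates

As in [2], call $V$ a Lyapunov function about $\mathbf{R}_*$ if it vanishes at zero, is positive elsewhere, and $V(\mathbf{R}_*-\hat{\mathbf{R}}_t)$ is non-increasing in $t$. For a norm, only the last condition needs proof. That condition also shows that $\mathbf{R}_*$ is an equilibrium.

**Theorem 4.1.** *Let* $0\le\eta\le1$. *For every initial rotation and every sequence of unit inputs, the updates* (1) *satisfy*
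$$\|\mathbf{R}_*-\hat{\mathbf{R}}_{t+1}\|_F\le\|\mathbf{R}_*-\hat{\mathbf{R}}_t\|_F\quad\text{for all }t.$$
*Hence the Frobenius norm is a Lyapunov function about* $\mathbf{R}_*$.

*Proof.* By (2), $\hat{\mathbf{R}}_t\mathbf{G}(\theta)\mathbf{x}=\mathbf{y}=\mathbf{R}_*\mathbf{x}$. So the orthogonal matrix $\mathbf{M}=\mathbf{R}_*^T\hat{\mathbf{R}}_t\mathbf{G}(\theta)$ fixes $\mathbf{x}$, as does its inverse $\mathbf{M}^T$. In the basis of Section 3, the leading $2\times2$ block of $\mathbf{M}$ is therefore $\mathrm{diag}(1,m)$, where $m=\mathbf{w}^T\mathbf{M}\mathbf{w}\ge-1$. Thus, for every $\phi$,
$$\|\mathbf{R}_*-\hat{\mathbf{R}}_t\mathbf{G}(\phi)\|_F^2=2n-2\,\mathrm{tr}\big(\mathbf{M}\mathbf{G}(\phi-\theta)\big)=C-2(1+m)\cos(\phi-\theta),\tag{3}$$
where $C=2n-2\sum_{i\ge3}\mathbf{M}_{ii}$ does not depend on $\phi$.

Since $0\le\lambda=2\eta\sin\theta\le2\theta$, we have $|\lambda-\theta|\le\theta\le\pi$, and so $\cos(\lambda-\theta)\ge\cos\theta$. Hence (3) is no larger at $\phi=\lambda$ than at $\phi=0$. By Lemma 3.1, this is the claim. $\square$

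The proof treats each step separately, so $\eta$ may vary with $t$ within $[0,1]$. It also gives the exact decrease. Because $L_t(\hat{\mathbf{R}}_t\mathbf{G}(\phi))=\|\mathbf{G}(\phi)\mathbf{x}-\mathbf{G}(\theta)\mathbf{x}\|^2=2-2\cos(\phi-\theta)$, eqn. (3) yields
$$\|\mathbf{R}_*-\hat{\mathbf{R}}_t\|_F^2-\|\mathbf{R}_*-\hat{\mathbf{R}}_{t+1}\|_F^2=(1+m)\left(L_t(\hat{\mathbf{R}}_t)-L_t(\hat{\mathbf{R}}_{t+1})\right).$$
The progress toward the unknown rotation is the progress on the current observation, multiplied by a factor between $0$ and $2$.

## 5 Range of step sizes

The statement of the theorem in [2] does not mention the step size, and the bound $\eta\le1/2$ enters in its proof. The next result shows that a restriction is necessary, and that Theorem 4.1 covers every constant step size for which the statement is true.

**Proposition 5.1.** *Let* $\eta\notin[0,1]$. *For every* $n\ge2$ *and every* $\mathbf{R}_*$, *there is an input sequence for which the equilibrium* $\mathbf{R}_*$ *is unstable. In particular, the Frobenius error can increase.*

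*Proof.* Fix orthonormal vectors $\mathbf{x},\mathbf{w}$ and define $\mathbf{G}$ as in Section 3. Take $\mathbf{x}_t=\mathbf{x}$ for all $t$, and $\hat{\mathbf{R}}_0=\mathbf{R}_*\mathbf{G}(-\theta_0)$. The calculation in Lemma 3.1 is valid for any real $\theta$ satisfying (2). By induction, $\hat{\mathbf{R}}_t=\mathbf{R}_*\mathbf{G}(-\theta_t)$, with
$$\theta_{t+1}=\theta_t-2\eta\sin\theta_t,\qquad\|\mathbf{R}_*-\hat{\mathbf{R}}_t\|_F^2=4(1-\cos\theta_t).$$
Since $|1-2\eta|>1$, there are $q>1$ and $\delta\in(0,\pi)$ such that $q|\theta|\le|\theta-2\eta\sin\theta|\le\pi$ whenever $|\theta|\le\delta$. Every orbit with $0<|\theta_0|\le\delta$ therefore reaches $\delta<|\theta_t|\le\pi$. At that time the squared error exceeds $4(1-\cos\delta)$, however small it was initially. $\square$

## 6 Conclusion

This paper derived the global Lyapunov stability of the Arora–Sethares updates from one $2\times2$ block of the error matrix, taken at the point where the current observation is fitted exactly. The same calculation gives the exact decrease of the error, and a planar example shows that $[0,1]$ is the full range of stable step sizes.
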